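\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Power Control without Foresight for Over-the-Air Federated Edge Learning: The Price Is $\frac12\ln K$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \emph{over-the-air federated edge learning} (Air-FEEL), each of $K$ devices must spread a power budget over the whole training period. The optimal schedules of Cao, Zhu, Xu, Wang and Cui, and their test for whether unbiased aggregation is feasible, use the channels of all rounds in advance. This paper determines what that foresight is worth on arbitrary channel sequences. We measure the regret of a causal policy by its weighted excess in the optimality-gap objective plus its largest relative overdraft of a power budget. For every $K\ge3$, the minimax regret over long horizons is exactly $\frac12\ln K$, with or without the unbiasedness constraint. We also find its exact value for every size of an uncharged power reserve. The optimal policy is a regularized channel inversion in which each regularizer is an explicit function of the device's own spent energy. We then ask how much power is needed merely to stay unbiased whenever a clairvoyant scheduler can. The required factor lies between $1+\frac13+\cdots+\frac1{2K-1}$ and $1+\frac12\ln K$. These bounds differ by less than $0.05$ dB for every $K$, and the first is exact for $K=2$. Adapting the receiver gain does not remove this loss, and the basic virtual-queue rule can need a factor of order $\sqrt K$.
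\end{abstract}

\begin{IEEEkeywords}
Federated learning, over-the-air computation, power control, causal channel state information, competitive analysis.
\end{IEEEkeywords}

\section{Introduction}

Training a shared model at the wireless edge requires many devices to upload long gradient vectors many times. \emph{Over-the-air computation} (AirComp) \cite{Nazer} shortens each upload by letting the multiple access channel add the signals. Its use for gradient aggregation is known as \emph{over-the-air federated edge learning} (Air-FEEL) \cite{Zhu,Amiri}. Since fading distorts the sum, the quality of the trained model depends on how the devices spend their energy.

Power control for AirComp was first designed to minimize the aggregation error \cite{CaoTWC}. Cao \emph{et al.} \cite{Cao} instead minimized a bound on the final optimality gap, under peak and average power constraints at each device, and the approach was extended to federated averaging in \cite{CaoAvg}. Two problems are solved in \cite{Cao}: one allows biased aggregation, and the other requires unbiased aggregation in every round. The second is feasible precisely when a certain level $\ell^\star$ is at least the number $K$ of devices. Both solutions, and $\ell^\star$ itself, depend on the \emph{channel state information} (CSI) of the entire training period. Causal designs have been built on Lyapunov optimization \cite{Neely}, which tracks each budget by a virtual queue \cite{Sun,Wang,Ma}. In the experiments of \cite{Ma}, such a design comes close to its noncausal benchmark. To our knowledge, the loss that \emph{every} causal design must accept in the problems of \cite{Cao} has not been studied.

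Outside Air-FEEL, power allocation on arbitrary channel sequences was analyzed for throughput maximization in \cite{Buchbinder}. The closest mathematical results concern online load balancing. Exponential prices give a logarithmic competitive ratio on unrelated machines \cite{Aspnes}, and nested sets of available machines give a lower bound of the same order \cite{ANR}. Nested sets with unequal job sizes also give the sharp fractional bound for the two-norm \cite{Borst}. General frameworks cover convex objectives \cite{ACP}, sums of norms \cite{Nagarajan}, and machine loads measured by norms \cite{Kesselheim}, with logarithmic or polylogarithmic guarantees up to constant factors. We borrow exponential prices and nested sets from this literature, together with the idea of adding a convex penalty to a greedy decision (see \cite{Niazadeh}). These tools suggest a loss of order $\log K$. For a link budget, however, the constant is the quantity of interest, because $\ln K$ is small in any real network. The constant depends on a feature of AirComp: amplitudes add at the receiver, while their squares drain the batteries.

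This paper finds the constant. The contributions are as follows.
\begin{itemize}
\item {\bf Causal power control:} We give a policy for both problems of \cite{Cao} that needs no channel statistics and obeys the peak limits. It keeps the regularized channel inversion form of the clairvoyant solution. Its regret is at most an explicit function $V_K(\rho)$ of the permitted power factor $\rho$, for any number of rounds (Theorem~\ref{thm:upper}).
\item {\bf Exact optimality:} No causal policy has a smaller guarantee, for any $K\ge2$ and any $\rho$ (Theorem~\ref{thm:exact}). At the original budgets the value is $\frac12\ln K$ for all $K\ge3$.
\item {\bf Price of unbiasedness:} We determine, within $0.0183$ for every $K$ and exactly for $K=2$, the power factor needed to stay unbiased (Theorem~\ref{thm:feas}). This gives a causal counterpart of the test $\ell^\star\ge K$. The same lower bound applies to the noise-induced part of the actual optimality gap when the receiver gain is adaptive (Proposition~\ref{prop:gain}).
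\end{itemize}

{\it Notations:} We write $(t)^+=\max\{t,0\}$ and $\clip(t;l,u)=\min\{\max\{t,l\},u\}$. The harmonic and odd harmonic sums are $H_K=\sum_{j=1}^K\frac1j$ and $O_K=\sum_{j=1}^K\frac1{2j-1}$.

\section{System Model}

\subsection{Over-the-Air Aggregation}

We use the model of \cite{Cao}, with $K\ge2$ devices and $N$ rounds. In round $n$, device $k$ holds an unbiased estimate ${\bf g}_k^{(n)}\in\mathbb R^q$ of the gradient $\nabla F({\bf w}^{(n)})$ of the global loss. The server receives
\begin{equation}
{\bf y}^{(n)}=\sum_{k}h_k^{(n)}\sqrt{p_k^{(n)}}\,{\bf g}_k^{(n)}+{\bf z}^{(n)}
\end{equation}
and sets ${\bf w}^{(n+1)}={\bf w}^{(n)}-\eta^{(n)}{\bf y}^{(n)}/K$. Here $h_k^{(n)}\ge0$ is the channel magnitude, $p_k^{(n)}$ is the power scaling factor, and ${\bf z}^{(n)}$ is independent noise of variance $\sigma_z^2$ per entry. For prescribed gradient power bounds $\hat G^{(n)}$, the constraints are $p_k^{(n)}\hat G^{(n)}\le P_k^{\max}$ and $\frac1N\sum_np_k^{(n)}\hat G^{(n)}\le P_k^{\rm ave}$.

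Define the normalized amplitudes, gains and energies
\begin{equation}
x_k^{(n)}=\sqrt{\frac{p_k^{(n)}\hat G^{(n)}}{NP_k^{\rm ave}}},\qquad
a_k^{(n)}=\frac{h_k^{(n)}}{K}\sqrt{\frac{NP_k^{\rm ave}}{\hat G^{(n)}}},\qquad
E_k^{(n)}=\sum_{i\le n}\big(x_k^{(i)}\big)^2 .
\end{equation}
Put $E_k=E_k^{(N)}$ and $E_{\max}=\max_kE_k$. The average power constraints become $E_{\max}\le1$. The peak constraints become $x_k^{(n)}\le\bar x_k=\sqrt{P_k^{\max}/(NP_k^{\rm ave})}$, where $\bar x_k=\infty$ is allowed. The unbiasedness constraint in round $n$ is $\sum_ka_k^{(n)}x_k^{(n)}=1$.

\subsection{The Clairvoyant Problems}

The part of the optimality-gap bound in \cite{Cao} that depends on the powers is $\Phi=\sum_nf_n(\bm x^{(n)})$, where
\begin{equation}\label{eq:f}
f_n(\bm x)=\alpha_n\Big(\sum_ka_k^{(n)}x_k-1\Big)^2+\beta_n\sum_k\Big(a_k^{(n)}x_k-\frac1K\Big)^2 .
\end{equation}
In the notation of that paper, $\alpha_n=K^2J^{(n)}A^{(n)}$ and $\beta_n=K^2J^{(n)}B^{(n)}$. We allow arbitrary positive weights, so our proofs do not rely on the convergence analysis there. The decision $\bm x^{(n)}$ must lie in a set $\mathcal Q_n$, defined as follows.
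\begin{itemize}
\item Case I, bias allowed: $\mathcal Q_n=\prod_k[0,\bar x_k]$.
\item Case II, unbiased aggregation: $\mathcal Q_n=\{\bm x\in\prod_k[0,\bar x_k]:\sum_ka_k^{(n)}x_k=1\}$.
\end{itemize}
Problems (P1) and (P2) of \cite{Cao} are the two cases of
\begin{equation}\label{eq:offline}
\Phi^\star=\min\big\{\Phi:\ \bm x^{(n)}\in\mathcal Q_n\ \text{for all }n,\ \ E_{\max}\le1\big\}.
\end{equation}
We call a channel sequence \emph{admissible} if \eqref{eq:offline} is feasible. In Case I, every sequence is admissible. In Case II, admissibility means $\ell^\star\ge K$, where $\ell^\star$ is the largest value of $\min_n\sum_kh_k^{(n)}\sqrt{p_k^{(n)}}$ under the power constraints.

\subsection{Causal Policies and Regret}

A \emph{causal policy} chooses $\bm x^{(n)}\in\mathcal Q_n$ from $\bm a^{(1)},\dots,\bm a^{(n)}$. It may know $N$, the weights and the budgets. It may also be randomized, in which case its performance on a fixed channel sequence is averaged over its own randomness.

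In Case II, a causal policy cannot always keep $E_{\max}\le1$, as Section~\ref{sec:unbiased} shows. We therefore allow an overdraft and charge for it. The \emph{regret} is
\begin{equation}\label{eq:regret}
\mathcal R=\theta\,(\Phi-\Phi^\star)+(E_{\max}-\rho)^+ .
\end{equation}
The weight $\theta\ge0$ sets the exchange rate between learning performance and energy. Each device may use $\rho\ge0$ times its budget without charge. The choice $\rho=1$ corresponds to the original budgets, and the clairvoyant solution then has zero regret.

\section{Causal Power Control and Its Optimality}

Throughout this section, let $M=\max\{K,e^{2\rho-1}\}$. The minimax regret will be
\begin{equation}\label{eq:V}
V_K(\rho)=\frac K{2M}+\frac{1+\ln M}2-\rho=
\begin{cases}
1+\frac12\ln K-\rho, & \rho\le\frac12(1+\ln K),\\[3pt]
\frac K2\,e^{1-2\rho}, & \rho\ge\frac12(1+\ln K).
\end{cases}
\end{equation}

\subsection{The Policy}

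A device that has spent energy $s$ values further energy at the price
\begin{equation}\label{eq:price}
\lambda(s)=\clip\Big(\frac{e^{2s-1/2}}M;\ \frac1M,\ 1\Big).
\end{equation}
Prices that are first flat and then exponential are familiar from online knapsack problems \cite{Zhou}. Here the price is also capped, and it enters through its root mean square over the energy about to be spent. Specifically, define
\begin{equation}\label{eq:d}
d(s,x)=\Big(\int_s^{s+x^2}\lambda(t)^2\,dt\Big)^{1/2},\qquad x\ge0 .
\end{equation}
In round $n$, the policy transmits
\begin{equation}\label{eq:policy}
\bm x^{(n)}=\arg\min_{\bm x\in\mathcal Q_n}\Big\{\theta f_n(\bm x)+2\sum_k\int_0^{x_k}d\big(E_k^{(n-1)},t\big)\,dt\Big\}.
\end{equation}
The function $d(s,x)$ is continuous and strictly increasing in $x$, and $d(s,x)\ge x/M$. The penalty in \eqref{eq:policy} is thus differentiable, strictly convex and coercive. A unique minimizer exists whenever $\mathcal Q_n$ is nonempty.

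\begin{theorem}[Regret of the proposed policy]\label{thm:upper}
In both cases, for all $\theta,\rho\ge0$, all $N$, and all weights and peak limits, policy \eqref{eq:policy} satisfies
\[
\mathcal R\le V_K(\rho)
\]
on every admissible channel sequence. For $\theta>0$, the same holds for arbitrary closed convex sets $\mathcal Q_n\subseteq\mathbb R_+^K$ and lower semicontinuous convex costs $f_n:\mathcal Q_n\to[0,\infty]$, revealed in round $n$, provided that $\Phi^\star<\infty$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\begin{remark}[Structure of the policy]
Let $\lambda_k^{(n)}=d(E_k^{(n-1)},x_k^{(n)})/x_k^{(n)}$, read as $\lambda(E_k^{(n-1)})$ if $x_k^{(n)}=0$. For the cost \eqref{eq:f}, the optimality conditions of \eqref{eq:policy} give
\begin{equation}
x_k^{(n)}=\min\Bigg\{\frac{\nu_n\,a_k^{(n)}}{\theta\beta_n\big(a_k^{(n)}\big)^2+\lambda_k^{(n)}},\ \bar x_k\Bigg\}
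\end{equation}
with a common scalar $\nu_n\ge0$. In Case I, $\nu_n=\theta\beta_n/K+\theta\alpha_n(1-\sum_ka_k^{(n)}x_k^{(n)})$. In Case II, $\nu_n$ is fixed by unbiasedness. This is the regularized channel inversion of \cite{Cao}, with each noncausal dual variable replaced by a local price. The server can find $\nu_n$ by bisection and broadcast it. Each device then solves one monotone scalar equation involving its own channel and spent energy.
\end{remark}

Theorem~\ref{thm:upper} also gives separate guarantees on the objective and the power.

\begin{corollary}[Hard power guarantee]\label{cor:hard}
Fix a target $\bar\Phi>0$ and $\epsilon>0$. There is a causal policy such that, whenever $\Phi^\star\le\bar\Phi$,
\begin{equation}
\Phi\le\Phi^\star+\epsilon\bar\Phi\qquad\text{and}\qquad E_{\max}\le R(\epsilon):=1+\tfrac12\ln\big(K(1+1/\epsilon)\big).
\end{equation}
\end{corollary}
\begin{IEEEproof}
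Take $\rho=R(\epsilon)-\frac12$ and $\theta=1/(2(1+\epsilon)\bar\Phi)$. Then $V_K(\rho)=\epsilon/(2(1+\epsilon))=\theta\epsilon\bar\Phi$, which gives the first bound. Since $\Phi\ge0$, we also have $E_{\max}-\rho\le V_K(\rho)+\theta\bar\Phi=\frac12$.
\end{IEEEproof}

To meet the original budgets, the devices divide their amplitudes by $\sqrt{R(\epsilon)}$ and the server multiplies the received signal by $\sqrt{R(\epsilon)}$. The only effect on training is that $\sigma_z^2$ becomes $R(\epsilon)\sigma_z^2$.

\subsection{A Matching Converse}

\begin{theorem}[Exact minimax regret]\label{thm:exact}
Fix $K\ge2$, $\rho\ge0$ and $\beta_0,\xi>0$, and suppose that there are no peak limits. There is an $N_0$ with the following property. If at least $N_0$ rounds have $\theta\beta_n\ge\beta_0$, then in either case every causal policy has
\[
\mathcal R\ge V_K(\rho)-\xi
\]
on some admissible channel sequence. In particular, for constant weights and any $\theta>0$, the minimax regret converges to $V_K(\rho)$ as $N\to\infty$.
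\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:exact}.
\end{IEEEproof}

\begin{remark}
Theorems~\ref{thm:upper} and~\ref{thm:exact} lead to three observations.
\begin{itemize}
\item {\bf The loss is set by the number of batteries.} At the original budgets, $V_K(1)=\frac12\ln K$ for $K\ge3$, and $V_2(1)=1/e$. The value is the same in Cases I and II and does not depend on $\theta>0$. It stays bounded however long training lasts.
\item {\bf A power reserve has a threshold effect.} The regret falls linearly in $\rho$ up to $\rho=\frac12(1+\ln K)$. Beyond that point, each additional budget's worth of reserve divides it by $e^2$.
\item {\bf The loss comes from accounting for energy on the realized channels.} Suppose that the channel law is known, that \eqref{eq:offline} is almost surely feasible, and that the budgets need only hold in expectation. The conditional mean of the clairvoyant decision given $\bm a^{(1)},\dots,\bm a^{(n)}$ is then a causal decision in $\mathcal Q_n$. By Jensen's inequality, it increases neither the expected objective nor any expected energy.
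\end{itemize}
\end{remark}

\section{The Price of Unbiased Aggregation}\label{sec:unbiased}

The converse in Theorem~\ref{thm:exact} uses the objective to make the devices spend energy. We now show that the unbiasedness constraint alone forces almost the same expenditure, even within $K$ rounds.

\subsection{Causal Feasibility}

Let $R_K$ be the infimum of the numbers $R$ such that, for every $N$ and all peak limits, some causal policy for Case II has $E_{\max}\le R$ on every admissible sequence. The lower bounds below hold for each system that satisfies
\begin{equation}\label{eq:cond}
N\ge K\ \text{with no peak limits},\qquad\text{or}\qquad N>K\ \text{and}\ \min_k\frac{P_k^{\max}}{P_k^{\rm ave}}\ge\frac{(2H_K-1)N}{N-K}.
\end{equation}

\begin{theorem}[Power needed to stay unbiased]\label{thm:feas}
For every $K\ge2$,
\begin{equation}\label{eq:sandwich}
1+\frac13+\cdots+\frac1{2K-1}\ \le\ R_K\ \le\ 1+\frac12\ln K .
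\end{equation}
The two sides differ by less than $1-\ln2-\gamma/2<0.0183$, where $\gamma$ is Euler's constant. Moreover, $R_2=4/3$.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:feas}.
\end{IEEEproof}

The lower bound comes from devices that are blocked one after another in random order. A clairvoyant scheduler leans on the devices that will be blocked soon. A causal scheduler cannot identify them, so it drains the device that must later transmit alone.

\begin{corollary}[Causal feasibility test]\label{cor:level}
One causal policy keeps every round unbiased, within the original peak and average budgets, on all channel sequences with
\[
\ell^\star\ge K\sqrt{1+\tfrac12\ln K}.
\]
Under \eqref{eq:cond}, no causal policy does so for a threshold below $K\sqrt{O_K}$.
\end{corollary}
\begin{IEEEproof}
Let $R=1+\frac12\ln K$. The level $\ell^\star$ is homogeneous of degree one in the gains, so the sequence $\{\bm a^{(n)}/\sqrt R\}$ is admissible. Run \eqref{eq:policy} on it with $\theta=\rho=0$, and transmit $\bm x^{(n)}/\sqrt R$. For the converse, multiply the gains used for the lower bound in Appendix~\ref{app:feas} by $t\in(0,\sqrt{O_K})$. Then $\ell^\star\ge tK$, while $\mathbb E[E_{\max}]\ge O_K/t^2>1$.
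\end{IEEEproof}

\subsection{Adaptive Receiver Gain}

One might hope to avoid the loss by letting the received level vary. Suppose that the server divides ${\bf y}^{(n)}$ by $\sum_kh_k^{(n)}\sqrt{p_k^{(n)}}$ instead of $K$. Every decision with a positive level is then unbiased, and a low level amplifies the noise. The resulting cost is
\begin{equation}\label{eq:Psi}
\Psi=\sum_n\omega_n\Big(\sum_ka_k^{(n)}x_k^{(n)}\Big)^{-2},\qquad\omega_n>0 .
\end{equation}
This cost is exact for $F({\bf w})=\frac\delta2\|{\bf w}-{\bf w}^\star\|^2$ with exact local gradients and $0<\eta^{(n)}<1/\delta$. Indeed, unrolling the linear update gives
\[
\mathbb E\big[F({\bf w}^{(N+1)})\big]=F({\bf w}^{(1)})\prod_n(1-\delta\eta^{(n)})^2+\Psi,\qquad
\omega_n=\frac{\delta q\sigma_z^2(\eta^{(n)})^2}{2K^2}\prod_{i>n}(1-\delta\eta^{(i)})^2 .
\]

\begin{proposition}[Adaptive gain does not remove the loss]\label{prop:gain}
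Assume \eqref{eq:cond}, and fix $\{\omega_n\}$ and $\bar\Psi>0$. Consider the channel sequences on which a clairvoyant schedule attains $\Psi\le\bar\Psi$ within the budgets. Let $C$ be the infimum of the factors for which a causal policy attains $\Psi\le C\bar\Psi$ on all of them, within the same budgets. Then
\[
O_K\le C\le\tfrac12\ln K+\tfrac12\ln\ln K+O(1).
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:gain}.
\end{IEEEproof}

\subsection{Comparison with Virtual Queues}

Applied to the feasibility problem, the basic virtual-queue rule \cite{Neely} minimizes $\sum_k(Z_0+Z_k^{(n-1)})x_k^2$ over $\mathcal Q_n$. Here $Z_0>0$ is an arbitrary offset, $Z_k^{(0)}=0$, and
\[
Z_k^{(n)}=\big(Z_k^{(n-1)}+(x_k^{(n)})^2-1/N\big)^+ .
\]
Its prices grow only linearly with spent energy, which is too slow in the worst case.

\begin{proposition}[Loss of the virtual-queue rule]\label{prop:queue}
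Let $N=8T$ for an integer $T\ge2$, with no peak limits. For every $Z_0>0$, this rule has $E_{\max}\ge\sqrt{(K-1)/128}$ on some admissible sequence.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:queue}.
\end{IEEEproof}

\section{Numerical Values}

Table~\ref{tab} evaluates the two sides of \eqref{eq:sandwich}; no simulation is involved. The difference is below $0.05$ dB for every $K$. For $K\le4$ this can be read from the table, and for $K\ge5$ it follows from $O_K>1.78$ and the additive bound $0.0183$.

\begin{table}[h]
\caption{Average Power Factor Needed for Causal Unbiased Aggregation}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$K$ & 2 & 3 & 4 & 10 & 100 & 1000\\ \hline
Necessary, $O_K$ & 1.3333 & 1.5333 & 1.6762 & 2.1333 & 3.2843 & 4.4356\\ \hline
Sufficient, $1+\frac12\ln K$ & 1.3466 & 1.5493 & 1.6931 & 2.1513 & 3.3026 & 4.4539\\ \hline
Necessary (dB) & 1.249 & 1.856 & 2.243 & 3.290 & 5.164 & 6.470\\ \hline
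Sufficient (dB) & 1.292 & 1.901 & 2.287 & 3.327 & 5.189 & 6.487\\ \hline
\end{tabular}
\end{table}

The experiments of \cite{Cao} use $K=10$ and a peak-to-average ratio of $5$. These values satisfy \eqref{eq:cond} once $N\ge352$. Such a system needs an average power margin between $3.29$ and $3.33$ dB to stay unbiased on every admissible sequence. By Corollary~\ref{cor:hard}, a margin of $5.26$ dB also brings the objective within $10\%$ of any prescribed target that a clairvoyant schedule can meet.

\section{Conclusion}

We determined the value of future CSI in the Air-FEEL power control problems of \cite{Cao}. The minimax regret over long horizons is the function $V_K(\rho)$ in \eqref{eq:V}, and a regularized channel inversion with clipped exponential prices attains it. Staying unbiased costs a power factor within $0.0183$ of $1+\frac12\ln K$. The following questions remain open.
\begin{itemize}
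\item We have not determined $R_K$ exactly for $K\ge3$. We conjecture that $R_K=O_K$.
\item The lower bounds need loose peak limits. Since $E_k\le P_k^{\max}/P_k^{\rm ave}$, tight limits must reduce the required power factor, and the exact dependence is unknown.
\item Our guarantees concern worst-case channels. It would be useful to know how much of them can be kept by a policy that is also asymptotically optimal under stationary fading.
\end{itemize}

\appendices

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $\rho_M=\frac12(1+\ln M)$, so that $\rho_M\ge\rho$. The price \eqref{eq:price} is chosen for the following property.

\begin{lemma}\label{lem:psi}
The function $\psi(s)=\int_0^s\lambda-\big(\int_0^s\lambda^2\big)^{1/2}$ satisfies
\[
2\psi(s)\ge(s-\rho_M)^+-\frac1{2M}\qquad\text{for all }s\ge0 .
\]
\end{lemma}
\begin{IEEEproof}
The breakpoints of $\lambda$ are $\frac14$ and $s_1=\frac14+\frac12\ln M<\rho_M$. For $s\le\frac14$, we have $\psi(s)=(s-\sqrt s)/M\ge-\frac1{4M}$. For $\frac14\le s\le s_1$,
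\[
\int_0^s\lambda=\frac{\lambda(s)}2-\frac1{4M},\qquad\int_0^s\lambda^2=\frac{\lambda(s)^2}4,
\]
so $\psi(s)=-\frac1{4M}$. For $s\ge s_1$, put $t=s-\frac12\ln M$. Then $\int_0^s\lambda=t+\frac14-\frac1{4M}$ and $\int_0^s\lambda^2=t$. Hence
\[
2\psi(s)+\frac1{2M}=2\big(\sqrt t-\tfrac12\big)^2=\big(t-\tfrac12\big)+\big(\sqrt t-1\big)^2 .
\]
This is nonnegative and at least $t-\frac12=s-\rho_M$.
\end{IEEEproof}

Let $\{\tilde{\bm x}^{(n)}\}$ solve \eqref{eq:offline}, and put $d_k^{(n)}=d(E_k^{(n-1)},x_k^{(n)})$. In \eqref{eq:policy}, compare the minimizer $\bm x^{(n)}$ with $\bm x^{(n)}+\tau(\tilde{\bm x}^{(n)}-\bm x^{(n)})\in\mathcal Q_n$. Using the convexity of $f_n$ and letting $\tau\downarrow0$ gives
\begin{equation}\label{eq:vi}
\theta\big(f_n(\bm x^{(n)})-f_n(\tilde{\bm x}^{(n)})\big)+2\sum_kd_k^{(n)}\big(x_k^{(n)}-\tilde x_k^{(n)}\big)\le0 .
\end{equation}
The interval $[E_k^{(n-1)},E_k^{(n)}]$ has length $(x_k^{(n)})^2$. By \eqref{eq:d} and the Cauchy--Schwarz inequality, $d_k^{(n)}x_k^{(n)}$ is at least the integral of $\lambda$ over this interval. Therefore
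\[
\sum_nd_k^{(n)}x_k^{(n)}\ge\int_0^{E_k}\lambda .
\]
The clairvoyant energy of device $k$ is at most one, so the same inequality gives
\[
\sum_nd_k^{(n)}\tilde x_k^{(n)}\le\Big(\sum_n\big(d_k^{(n)}\big)^2\Big)^{1/2}=\Big(\int_0^{E_k}\lambda^2\Big)^{1/2}.
\]
Summing \eqref{eq:vi} over $n$ now yields $\theta(\Phi-\Phi^\star)+2\sum_k\psi(E_k)\le0$. By Lemma~\ref{lem:psi},
\[
\theta(\Phi-\Phi^\star)+\sum_k(E_k-\rho_M)^+\le\frac K{2M}.
\]
Finally, $(E_{\max}-\rho)^+\le\sum_k(E_k-\rho_M)^++\rho_M-\rho$. Together with \eqref{eq:V}, this proves the theorem.

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

The regret is convex in the decisions and each $\mathcal Q_n$ is convex. Replacing a randomized policy by its mean therefore does not increase its regret on any sequence. We may thus fix a deterministic policy and build a channel sequence in response to its decisions.

Let $m$ be a large integer, $T=4m$ and $N_0=(K+3)m$. All $o(1)$ terms refer to $m\to\infty$ and depend only on $K$, $\rho$ and $\beta_0$.

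\emph{Step 1: Two kinds of rounds.} In an \emph{idle round}, every gain equals $N$. Its cost is nonnegative, and amplitudes $1/(KN)$ make the cost zero. In a \emph{probe} of device $k$, that device has a small gain $a$ and all other gains equal $N$.

Consider a probe. Put $D=ax_k-1/K$ and $S=\sum_{j\ne k}(Nx_j-1/K)$. Then
\[
f_n(\bm x)\ge\alpha_n(D+S)^2+\beta_nD^2+\frac{\beta_nS^2}{K-1},
\]
with equality when the other devices use equal amplitudes. In Case II, $S=-\tau_nD$ with $\tau_n=1$. In Case I, the right side is smallest at $S=-\tau_nD$ with $\tau_n=(K-1)\alpha_n/((K-1)\alpha_n+\beta_n)$. In both cases,
\begin{equation}\label{eq:probe}
f_n(\bm x)\ge b_nD^2,\qquad b_n=\beta_n\Big(1+\frac{\tau_n}{K-1}\Big)\ge\beta_n .
\end{equation}
If $0\le ax_k\le1/K$, equality is attained in $\mathcal Q_n$ by taking $Nx_j=1/K-\tau_nD/(K-1)\in[0,1]$ for all $j\ne k$.

We probe only in rounds with $\theta\beta_n\ge\beta_0$, and choose $a=K/(\theta b_n\sqrt T)$. For large $m$ we have $a\le1/K$, and
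\begin{equation}\label{eq:linear}
\theta b_nD^2=\frac{\theta b_n}{K^2}-\frac{2x_k}{\sqrt T}+\kappa_nx_k^2,\qquad0\le\kappa_n=\frac{K^2}{\theta b_nT}\le\frac{K^2}{\beta_0T}.
\end{equation}

\emph{Step 2: Regret as a sum of scores.} Let $x_{k,i}$ be the amplitude that the policy gives device $k$ in its $i$-th probe. Define the \emph{score} of that device after $i$ probes by
\[
r_k(i)=2\sqrt{\frac iT}-\frac2{\sqrt T}\sum_{l\le i}x_{k,l},\qquad r_k(0)=0 .
\]
Suppose that device $k$ is probed $i_k\le T$ times in total and that all remaining rounds are idle. A clairvoyant schedule can give device $k$ the amplitude $\sqrt{(1-1/N)/i_k}$ in each of its own probes. In every other round it uses the amplitude from Step 1, which is at most $1/N$. Its energy is at most $1-1/N+N/N^2=1$, so the sequence is admissible. Comparing the policy with this schedule through \eqref{eq:probe} and \eqref{eq:linear} gives
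\begin{equation}\label{eq:scores}
\theta(\Phi-\Phi^\star)\ge\sum_kr_k(i_k)-\frac{K^3}{\beta_0T}-\frac{2K}N\ge\sum_kr_k(i_k)-o(1).
\end{equation}

\emph{Step 3: The sequence.} While every device has had fewer than $m$ probes, select a device with the smallest current score. If $M>K$ and this score is at least $1/(2M)$, stop early. Otherwise, probe the selected device. As soon as some device $k_0$ has had $m$ probes, probe it $3m$ more times and stop. All other rounds are idle. At most $N_0$ probes are used.

After an early stop, \eqref{eq:scores} gives $\mathcal R\ge K/(2M)-o(1)$. This equals $V_K(\rho)-o(1)$ because $M>K$.

Suppose now that there is no early stop, and let $\bar r=\max_{0\le i<m}r_{k_0}(i)\ge0$. Each score in this maximum was a smallest score that did not trigger a stop. Hence
\begin{equation}\label{eq:rbar}
(M-K)\,\bar r\le\frac{M-K}{2M},
\end{equation}
which also holds trivially if $M=K$. We claim further that
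\begin{equation}\label{eq:others}
r_k(i_k)\ge\bar r\qquad\text{for all }k\ne k_0 .
\end{equation}
When $k_0$ is selected with score $\bar r$, no score is below $\bar r$. At every later selection, at most one score is below $\bar r$. Indeed, a probe changes only one score, and if a score is already below $\bar r$, its device is the one probed. At the last selection, $k_0$ has a smallest score. All other scores are then at least $\bar r$, and they never change again. This proves \eqref{eq:others}.

\emph{Step 4: The energy of device $k_0$.} Let $u(t)=\clip(1/(2\sqrt t);1,M)$ and $u_i=u(i/T)$. The sequence $u_i$ is nonincreasing, with $u_1\le M$ and $u_i=1$ for $i\ge m$. Writing $r=r_{k_0}$ and summing by parts,
\[
\sum_{i=1}^Tu_i\big(r(i)-r(i-1)\big)=r(T)+\sum_{i=1}^{m-1}(u_i-u_{i+1})\,r(i)\le r(T)+(M-1)\bar r .
\]
We have $r(i)-r(i-1)\ge1/\sqrt{iT}-2x_{k_0,i}/\sqrt T$ and $E_{k_0}\ge\sum_ix_{k_0,i}^2$. Since $x^2-2u_ix/\sqrt T\ge-u_i^2/T$ for all $x$, it follows that
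\begin{equation}\label{eq:riemann}
E_{k_0}+r(T)+(M-1)\bar r\ge\frac1T\sum_{i=1}^T\phi(i/T),\qquad\phi(t)=\frac{u(t)}{\sqrt t}-u(t)^2 .
\end{equation}
The function $\phi(t)=\max_{1\le u\le M}(u/\sqrt t-u^2)$ is decreasing and integrable on $(0,1]$. The right side of \eqref{eq:riemann} therefore converges to $\int_0^1\phi$. Splitting the integral at $1/(4M^2)$ and $1/4$ gives
\[
\int_0^1\phi=\frac34+\frac12\ln M+\frac14=1+\frac12\ln M .
\]
Combining \eqref{eq:scores}--\eqref{eq:riemann}, we obtain
\begin{align*}
\mathcal R&\ge r(T)+(K-1)\bar r+E_{k_0}-\rho-o(1)\\
&\ge1+\frac12\ln M-\frac{M-K}{2M}-\rho-o(1)=V_K(\rho)-o(1).
\end{align*}
Taking $m$ large proves the lower bound. The statement on convergence follows from this bound and Theorem~\ref{thm:upper}.

\section{Proof of Theorem~\ref{thm:feas}}\label{app:feas}

\emph{Upper bound.} Apply Theorem~\ref{thm:upper} with $\theta=\rho=0$.

\emph{Lower bound.} We use nested sets as in \cite{ANR,Borst}, with gains adapted to quadratic energies. Divide the rounds into consecutive phases $j=K,K-1,\dots,1$, of lengths $N_j\ge1$. Give the devices distinct ranks $1,\dots,K$ uniformly at random, and let $\mathcal S_j$ be the set of devices of rank at most $j$. In round $n$ of phase $j$, the devices in $\mathcal S_j$ have a common deterministic gain $A_n>0$, and all others have gain zero. For any schedule, put
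\[
v_n=\frac1j\sum_{k\in\mathcal S_j}x_k^{(n)},\qquad\text{so that}\qquad\sum_ka_k^{(n)}x_k^{(n)}=jA_nv_n .
\]

\begin{lemma}\label{lem:block}
Under \eqref{eq:cond}, there are phase lengths and numbers $v_n^\star>0$ with $\sum_n(v_n^\star)^2=O_K$ such that the following hold for any $\{A_n\}$.
\begin{enumerate}
\item For every ranking, some schedule within the peak and average budgets has $v_n=v_n^\star$ for all $n$.
\item Every causal policy satisfies $\mathbb E[E_{\max}]\ge\sum_n\mathbb E[v_n^2]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Define $c_j>0$ by $c_K^2=(2K-1)^{-2}$ and $c_j^2=(2j-1)^{-2}-(2j+1)^{-2}$ for $j<K$. In phase $j$, give the device of rank $i\le j$ the amplitude $(2i-1)c_j/\sqrt{N_j}$. Its total energy is $(2i-1)^2\sum_{j\ge i}c_j^2=1$. Since $\sum_{i\le j}(2i-1)=j^2$, this schedule has $v_n=v_n^\star:=jc_j/\sqrt{N_j}$, and
\[
\sum_n(v_n^\star)^2=\sum_jj^2c_j^2=\sum_i(2i-1)\sum_{j\ge i}c_j^2=O_K .
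\]
Without peak limits, any phase lengths will do. Otherwise, let $\pi_K=1$ and $\pi_j=2/(j+1)$ for $j<K$, so that $\sum_j\pi_j=2H_K-1$. For $j<K$ we have $(2j-1)^2c_j^2=8j/(2j+1)^2\le\pi_j$. Thus every squared amplitude in phase $j$, including $j=K$, is at most $\pi_j/N_j$. Choose
\[
N_j\ge\big\lceil(N-K)\pi_j/(2H_K-1)\big\rceil,
\]
which is possible because these ceilings sum to at most $N$. Then $\pi_j/N_j\le(2H_K-1)/(N-K)\le\bar x_k^2$ by \eqref{eq:cond}. This proves the first claim.

Let $k_0$ be the device of rank one. The gains up to a round of phase $j$ reveal only $\mathcal S_K,\dots,\mathcal S_j$. Given these sets and the randomness of the policy, $k_0$ is uniform on $\mathcal S_j$. Hence
\[
\mathbb E\big[(x_{k_0}^{(n)})^2\big]=\mathbb E\Big[\frac1j\sum_{k\in\mathcal S_j}(x_k^{(n)})^2\Big]\ge\mathbb E[v_n^2].
\]
Summing over $n$ proves the second claim.
\end{IEEEproof}

Now take $A_n=1/(jv_n^\star)$. Unbiasedness is then equivalent to $v_n=v_n^\star$. By Lemma~\ref{lem:block}, every ranking gives an admissible sequence, and every causal policy has $\mathbb E[E_{\max}]\ge O_K$. At least one ranking therefore forces the value $O_K$.

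\emph{Difference of the bounds.} We have
\[
1+\tfrac12\ln K-O_K=\sum_{j=2}^K\Big(\operatorname{artanh}\frac1{2j-1}-\frac1{2j-1}\Big),
\]
which increases strictly with $K$. Since $O_K=H_{2K}-\frac12H_K$, its limit is $1-\ln2-\gamma/2=0.01824\ldots$

\emph{Two devices.} Fix a round and let
\[
m_1=\min_{\bm x\in\mathcal Q_n}\big(x_1^2+x_2^2/3\big),\qquad m_2=\min_{\bm x\in\mathcal Q_n}\big(x_2^2+x_1^2/3\big).
\]
We claim that some $\bm x\in\mathcal Q_n$ has $x_1^2\le m_1$ and $x_2^2\le m_2$. Choosing such a point in each round is a causal policy. Bounding $m_1$ and $m_2$ by their values at the clairvoyant decision and summing over the rounds gives $E_1,E_2\le4/3=O_2$.

Suppose that the claim fails. Then $(\sqrt{m_1},\sqrt{m_2})$ lies outside the closed convex set $\mathcal Q_n+\mathbb R_+^2$. By separation, there are $t_1,t_2\ge0$ with $t_1x_1+t_2x_2\ge1$ on $\mathcal Q_n$ and $t_1\sqrt{m_1}+t_2\sqrt{m_2}<1$. The Cauchy--Schwarz inequality gives $m_1\ge1/(t_1^2+3t_2^2)$ and $m_2\ge1/(t_2^2+3t_1^2)$. Therefore
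\[
u=\frac{t_1}{\sqrt{t_1^2+3t_2^2}},\qquad v=\frac{t_2}{\sqrt{t_2^2+3t_1^2}}
\]
satisfy $u+v<1$. By direct calculation, $(1-u^2)(1-v^2)=9u^2v^2$. On the other hand, $1>(u+v)^2$ implies
\[
(1-u^2)(1-v^2)>uv(2u+v)(u+2v)\ge9u^2v^2,
\]
a contradiction. (The inequality $u+v\ge1$ is the two-variable analogue of Problem~2 of the 2001 International Mathematical Olympiad.)

\section{Proof of Proposition~\ref{prop:gain}}\label{app:gain}

Each term of \eqref{eq:Psi}, set to $+\infty$ at level zero, is convex and lower semicontinuous on $\prod_k[0,\bar x_k]$. Theorem~\ref{thm:upper} and Corollary~\ref{cor:hard} thus give $\Psi\le(1+\epsilon)\bar\Psi$ with $E_{\max}\le R(\epsilon)$. Dividing all amplitudes by $\sqrt{R(\epsilon)}$ restores the budgets and multiplies $\Psi$ by $R(\epsilon)$. Hence $C\le(1+\epsilon)R(\epsilon)$, and $\epsilon=1/\ln K$ gives the upper bound.

For the lower bound, use Lemma~\ref{lem:block} with $A_n$ chosen so that $\omega_n/(jA_n)^2=(\bar\Psi/O_K)(v_n^\star)^4$. Every schedule then has
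\[
\Psi=\frac{\bar\Psi}{O_K}\sum_n\frac{(v_n^\star)^4}{v_n^2},
\]
and the clairvoyant schedule of the lemma attains $\bar\Psi$. A causal policy within the budgets has $\sum_n\mathbb E[v_n^2]\le1$. By the Cauchy--Schwarz inequality,
\[
O_K^2\le\mathbb E\Big[\sum_n\frac{(v_n^\star)^4}{v_n^2}\Big]\,\mathbb E\Big[\sum_nv_n^2\Big]\le\frac{O_K}{\bar\Psi}\,\mathbb E[\Psi].
\]
Thus $\mathbb E[\Psi]\ge O_K\bar\Psi$, and so $C\ge O_K$.

\section{Proof of Proposition~\ref{prop:queue}}\label{app:queue}

In the first $T$ rounds, give devices $2,\dots,K$ the gain $\sqrt T/(K-1)$. In the last $7T$ rounds, give device $1$ the gain $\sqrt{7T}$. Whatever the remaining gains are, the sequence is admissible: devices $2,\dots,K$ can serve the first part and device $1$ the second.

Write $\mu_k^{(n)}=Z_0+Z_k^{(n-1)}$. The rule chooses $x_k^{(n)}$ proportional to $a_k^{(n)}/\mu_k^{(n)}$, so devices $2,\dots,K$ behave identically in the first part. For $n\le T$, choose $a_1^{(n)}$ such that
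\[
\big(a_1^{(n)}\big)^2/\mu_1^{(n)}=(K-1)\big(a_2^{(n)}\big)^2/\mu_2^{(n)} .
\]
Device $1$ then supplies half of the received level. It follows that $(x_2^{(n)})^2=1/(4T)$, that $Z_2^{(n-1)}=(n-1)/(8T)$, and that
\[
\mu_1^{(n)}\big(x_1^{(n)}\big)^2=(K-1)\,\mu_2^{(n)}\big(x_2^{(n)}\big)^2 .
\]
Summing over $n\le T$ and using $\mu_1^{(n)}\le Z_0+E_1$, we get
\[
(Z_0+E_1)E_1\ge\frac{K-1}4\Big(Z_0+\frac{T-1}{16T}\Big)\ge\frac{K-1}4\,Z_0+\frac{K-1}{128}.
\]
Hence $E_1\ge(K-1)/4$ or $E_1^2\ge(K-1)/128$. Either inequality implies the claim.

\begin{thebibliography}{99}
\bibitem{Nazer} B. Nazer and M. Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 10, 2007.
\bibitem{Zhu} G. Zhu, Y. Wang, and K. Huang, ``Broadband analog aggregation for low-latency federated edge learning,'' \emph{IEEE Trans. Wireless Commun.}, vol. 19, no. 1, 2020.
\bibitem{Amiri} M. M. Amiri and D. G\"und\"uz, ``Federated learning over wireless fading channels,'' \emph{IEEE Trans. Wireless Commun.}, vol. 19, no. 5, 2020.
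\bibitem{CaoTWC} X. Cao, G. Zhu, J. Xu, and K. Huang, ``Optimized power control for over-the-air computation in fading channels,'' \emph{IEEE Trans. Wireless Commun.}, vol. 19, no. 11, 2020.
\bibitem{Cao} X. Cao, G. Zhu, J. Xu, Z. Wang, and S. Cui, ``Optimized power control design for over-the-air federated edge learning,'' arXiv:2106.09316, 2021.
\bibitem{CaoAvg} X. Cao, G. Zhu, J. Xu, and S. Cui, ``Transmission power control for over-the-air federated averaging at network edge,'' arXiv:2111.05719, 2021.
\bibitem{Neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{Sun} Y. Sun, S. Zhou, Z. Niu, and D. G\"und\"uz, ``Dynamic scheduling for over-the-air federated edge learning with energy constraints,'' arXiv:2106.00490, 2021.
\bibitem{Wang} Y. Wang \emph{et al.}, ``Over-the-air federated learning in cell-free MIMO with long-term power constraint,'' arXiv:2410.05354, 2024.
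\bibitem{Ma} X. Ma, S. Zehtabi, Y. Zou, T. Kim, and C. G. Brinton, ``Transmit coefficients and receive combining vector design for OTA-FL with imperfect CSI,'' arXiv:2607.16983, 2026.
\bibitem{Buchbinder} N. Buchbinder, L. Lewin-Eytan, I. Menache, J. Naor, and A. Orda, ``Dynamic power allocation under arbitrary varying channels: The multi-user case,'' in \emph{Proc. IEEE INFOCOM}, 2010.
\bibitem{Aspnes} J. Aspnes, Y. Azar, A. Fiat, S. Plotkin, and O. Waarts, ``On-line routing of virtual circuits with applications to load balancing and machine scheduling,'' \emph{J. ACM}, vol. 44, no. 3, 1997.
\bibitem{ANR} Y. Azar, J. Naor, and R. Rom, ``The competitiveness of on-line assignments,'' \emph{J. Algorithms}, vol. 18, no. 2, 1995.
\bibitem{Borst} S. Borst and D. Kashaev, ``Improved online load balancing in the two-norm,'' arXiv:2511.03345, 2025.
\bibitem{ACP} Y. Azar, I. R. Cohen, and D. Panigrahi, ``Online covering with convex objectives and applications,'' arXiv:1412.3507, 2014.
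\bibitem{Nagarajan} V. Nagarajan and X. Shen, ``Online covering with sum of $\ell_q$-norm objectives,'' arXiv:1705.02194, 2017.
\bibitem{Kesselheim} T. Kesselheim, M. Molinaro, K. Patton, and S. Singla, ``Integral online algorithms for set cover and load balancing with convex objectives,'' arXiv:2508.18383, 2025.
\bibitem{Niazadeh} R. Niazadeh and R. Udwani, ``Modern primal-dual frameworks for prior-free online resource allocation,'' arXiv:2606.15501, 2026.
\bibitem{Zhou} Y. Zhou, D. Chakrabarty, and R. Lukose, ``Budget constrained bidding in keyword auctions and online knapsack problems,'' in \emph{Proc. WINE}, 2008.
\end{thebibliography}

\end{document}
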